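\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{On sphericity tests and linear spectral statistics\\ without a fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large-dimensional corrections of the classical sphericity tests involve the population kurtosis, which in practice is replaced by the sample kurtosis. We ask how many moments are needed once the centering is computed from the data. For John's test with the sample kurtosis we find a necessary and sufficient tail condition, slightly weaker than a finite third moment. We then introduce a finer centering, given by the zeros of the matching polynomial of the squared observations. With it, smooth linear spectral statistics of a sample covariance matrix satisfy a CLT under a finite variance alone. No rescaling, symmetry or regular variation is needed, and the limit does not depend on the population. For the likelihood ratio statistic the centering is a permanent. It can be replaced by a few random sign changes of the data.
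\end{abstract}

\tableofcontents

\section{Introduction}

Let $Y_j=\Sigma_p^{1/2}X_j$, $1\le j\le n$, be $p$-dimensional observations, where the entries of $X=(X_1,\dots,X_n)=(x_{ij})$ are real and i.i.d.\ with mean $0$ and variance $1$. Write $\ell_1,\dots,\ell_p$ for the eigenvalues of $S_n=n^{-1}\sum_jY_jY_j^T$. The hypothesis $H_0:\Sigma_p=\sigma^2I_p$ is usually tested with the likelihood ratio statistic or with John's statistic \cite{John},
\[
\mathcal L_n=p\log(p^{-1}\tr S_n)-\log\det S_n,\qquad U=\frac{p\tr S_n^2}{(\tr S_n)^2}-1 .
\]
Wang and Yao \cite{WY} found the null limits of both when $p/n\to y$, using the CLT for linear spectral statistics of \cite{BS,PZ}. Extending the Gaussian result of \cite{LW}, they showed that
\[
nU-p\Longrightarrow N(1+\beta,4),\qquad \beta=\E x_{11}^4-3<\infty ;
\]
see \cite{LY} for $p\gg n$. Since $\beta$ is unknown, their Remark 2.1 substitutes the sample kurtosis. In scale-free form this is
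\[
\widehat\beta=\frac{np\sum_{i,j}Y_j(i)^4}{\big(\sum_{i,j}Y_j(i)^2\big)^2}-3 .
\]

The substitution is justified there by the law of large numbers. However, a large observation inflates $nU$ and $\widehat\beta$ by nearly the same amount, so their difference may behave well even when both diverge. This raises the question studied here: \emph{how many moments are needed when the centering is computed from the data?}

We give two answers. With the centering $\widehat\beta$, John's test needs a little less than three moments, and Theorem~\ref{th:john} gives the exact condition. With a better centering, which is again a function of the squared observations, two moments suffice. This holds for John's statistic, for smooth linear spectral statistics (Theorem~\ref{th:clt}) and for the likelihood ratio statistic (Theorem~\ref{th:lrt}).

Earlier work beyond the fourth moment uses a deterministic centering. The fluctuations are then no longer of order one, as $\tr S_n$ already shows. For Wigner matrices with tail index $\alpha\in(2,4)$, they have order $n^{1-\alpha/4}$ \cite{BGM}. For the log-determinant of a square matrix, \cite{LSSX} weakens the fourth moment by logarithmic factors. Self-normalization gains one moment. Following \cite{HP}, it is shown in \cite{LPXZ} that, for regularly varying entries, the usual CLT for sample \emph{correlation} matrices holds if and only if $t^3P(|x_{11}|>t)\to0$. Below that threshold, the scale of Schott's statistic depends on the tail \cite{CPW,HHS}. We know of no earlier CLT for general linear statistics of $S_n$ with fluctuations of order one under a finite variance alone. The closest idea is the random correction of the spectral edge of sparse matrices in \cite{HLY,HY}, which requires bounds on all moments.

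The proof of Theorem~\ref{th:clt} divides the characteristic polynomial by the matching polynomial of Heilmann and Lieb \cite{HL} and expands the ratio over families of cycles. Cycle expansions with log-normal limits go back to \cite{ALR}, and cycles are related to linear spectral statistics in \cite{BM}. The plan of combining tightness of a random analytic function with convergence of short cycle sums comes from \cite{BCG}, which treats non-Hermitian matrices with two moments. Two further ingredients are needed here. The first is a bound on long cycles which holds although the spectrum is unbounded (Lemma~\ref{lem:long}). The second is a comparison showing that the asymmetry of the entries is negligible (Lemma~\ref{lem:sym}).

Section~\ref{sec:main} presents the corrections and their limits, and Section~\ref{sec:flip} gives a simple way to use them. The lemmas are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:end} concludes. Two deterministic tools are collected in the Appendix.

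\section{Data-driven corrections}\label{sec:main}

We work under $H_0$ and take $\sigma^2=1$. In all limits $n\to\infty$ through the integers, $p=p_n$ and $p/n\to y\in(0,\infty)$. A cell of $X$ is written $e=(i,j)$, and
\[
a_e=x_e^2,\qquad A=(a_e),\qquad h_e=x_e/\sqrt n,\qquad w_e=h_e^2 .
\]
For a set $M$ of cells, $h^M=\prod_{e\in M}h_e$ and $w^M=\prod_{e\in M}w_e$. We denote by $x,x'$ two independent copies of $x_{11}$, and by $c,C$ positive constants that do not depend on $n$.

\subsection{The kurtosis correction of John's test}

\begin{theorem}\label{th:john}
Assume that the law of $x$ does not depend on $n$, with $\E x=0$ and $\E x^2=1$. Then under $H_0$,
\[
nU-p-\widehat\beta\Longrightarrow N(1,4)
\]
if and only if
\begin{equation}\label{eq:cond}
\lim_{t\to\infty}t^3\,P\big(|xx'|>t,\ \min(|x|,|x'|)>t^{1/3}\big)=0 .
\end{equation}
\end{theorem}

Condition \eqref{eq:cond} holds when $\E|x|^3<\infty$, because then $\E|xx'|^3<\infty$. Thus the corrected John's test has the right asymptotic size for Student's $t_4$ entries, although $\beta=\infty$. Conversely, \eqref{eq:cond} implies $t^3P(|x|>t)\to0$.

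Both implications are strict. If $P(|x|>t)\sim t^{-3}(\log t)^{-\gamma}$, the probability in \eqref{eq:cond} has order $t^{-3}(\log t)^{1-2\gamma}$. The test is then valid exactly when $\gamma>1/2$. A third moment requires $\gamma>1$, and the condition of \cite{LPXZ} requires $\gamma>0$.

For the proof, write $e\sim e'$ when two distinct cells share a row or a column. Let $\bar a$ be the average of the $a_e$, and define, with sums over ordered indices,
\[
Q_n=\sum_{i\ne k}\sum_{j\ne l}x_{ij}x_{il}x_{kj}x_{kl},\qquad
V_n=\sum_{e\sim e'}(a_e-\bar a)(a_{e'}-\bar a).
\]
We use two lemmas, proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:Q}
We have $n^{-2}Q_n\Longrightarrow N(0,4y^2)$.
\end{lemma}

\begin{lemma}\label{lem:V}
(i) If \eqref{eq:cond} holds, then $n^{-2}V_n\to0$ in probability.

(ii) If $\limsup_nP(|V_n|>tn^2)\le Ce^{-ct^2}$ for all $t>0$, then \eqref{eq:cond} holds.
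\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:john}]
Each cell has $n+p-2$ neighbours, so
\[
\tr(XX^T)^2=Q_n+\sum_ea_e^2+\sum_{e\sim e'}a_ea_{e'}
=Q_n+\sum_ea_e^2+V_n+np(n+p-2)\bar a^2 .
\]
Dividing by $np\bar a^2$ gives the identity
\[
nU-p-\widehat\beta=1+\frac{Q_n+V_n}{np\,\bar a^2},
\]
in which $\bar a\to1$ in probability. Sufficiency follows from Lemmas~\ref{lem:Q} and \ref{lem:V}(i). Conversely, if the left side has a normal limit, then $n^{-2}V_n$ is the difference of two sequences with normal limits. Lemma~\ref{lem:V}(ii) therefore applies.
\end{proof}

\subsection{The matching correction of linear spectral statistics}

The obstruction $V_n$ is itself a function of $A$, so it can be subtracted as well. We now do this for a general statistic. A \emph{matching} is a set of cells, no two of which share a row or a column. Define
\begin{equation}\label{eq:q}
q_n(t)=\sum_{M\text{ matching}}(-1)^{|M|}w^M\,t^{p-|M|}=\prod_{i=1}^p(t-\theta_i).
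\end{equation}
This is the average of $\det(t-S_n)$ over all choices of signs for the entries of $X$ \cite{GG}. Its zeros $\theta_i$ are real and nonnegative (\cite{HL}, or Proposition~\ref{pr:match}(a)). We use them as the centering:
\[
T_n(f)=\sum_{i=1}^pf(\ell_i)-\sum_{i=1}^pf(\theta_i).
\]
Comparing coefficients shows that $T_n(f)=0$ for affine $f$, and that $T_n(f)=n^{-2}Q_n$ for $f(t)=t^2$.

Call a real function $f$ on $[0,\infty)$ \emph{admissible} if it is a linear combination of functions $\log(b+t)$, $b>0$, and of a $C^\infty$ function $f_0$ satisfying $f_0^{(k)}(t)=O(t^{-2-k})$ at infinity for all $k\ge0$. All Schwartz functions are admissible. Put
\[
\hat f_k=\frac1{2\pi}\int_0^{2\pi}f\big(|1+\sqrt y\,e^{\ii s}|^2\big)\cos ks\,ds .
\]
In the next theorem the law of $x$ may depend on $n$, subject to Lindeberg's condition
\begin{equation}\label{eq:lind}
\lambda_n:=\E\big[x^2\min(1,|x|/\sqrt n)\big]\longrightarrow0 .
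\end{equation}
This holds for every fixed law with finite variance. It also covers sparse matrices whose mean degree diverges arbitrarily slowly.

\begin{theorem}\label{th:clt}
Assume $\E x=0$, $\E x^2=1$ and \eqref{eq:lind}. If $f$ is admissible, or if $f(t)=t^2$, then under $H_0$,
\begin{equation}\label{eq:clt}
T_n(f)\Longrightarrow N\Big(2\sum_{k\ge2}\hat f_{2k},\ 2\sum_{k\ge2}k\hat f_k^{\,2}\Big).
\end{equation}
\end{theorem}

In terms of the unit-circle integrals of \cite[Proposition A.1]{WY}, the mean is $2I_1(f)-2I_2(f)$ and the variance is $2J_1(f,f)-2J_2(f,f)$. The latter is their variance at $\beta=-2$, the value for $\pm1$ entries. After the correction, every population has this smallest possible variance.

To prove the theorem, write $z=u+\ii\eta$ for a point of the upper half-plane $\mathbb C^+$ and set
\[
R_n(z)=\prod_{i=1}^p\frac{z^2-\ell_i}{z^2-\theta_i}.
\]
Let $\zeta=\zeta(z)$ be the solution with $|\zeta|<1$ of $z^2=1+y+\sqrt y(\zeta+\zeta^{-1})$, and let $Z_2,Z_3,\dots$ be i.i.d.\ $N(0,1)$. A \emph{flipped copy} of $X$ is obtained by multiplying its entries by independent uniform signs. The next two lemmas assume the conditions of Theorem~\ref{th:clt} and are proved in Section~\ref{sec:proofs}.

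\begin{lemma}\label{lem:R}
For a flipped copy of $X$, the function $R_n$ converges in distribution, locally uniformly on $\mathbb C^+$, to
\[
R(z)=\exp\Big\{-\sum_{k\ge2}\Big(\sqrt{2/k}\;\zeta^kZ_k+\zeta^{2k}/k\Big)\Big\}.
\]
For two copies flipped independently, the convergence is joint and the limits are independent. Moreover, there are events $\Omega_n$ with $P(\Omega_n)\to1$ such that $\E[\one_{\Omega_n}\log^+|R_n(z)|]\le C\eta^{-6}$ whenever $0<\eta\le1$.
\end{lemma}

\begin{lemma}\label{lem:sym}
Let $f$ be admissible, and let $T_n^*(f)$ be computed from a flipped copy of $X$. Then $|\E e^{\ii T_n(f)}-\E e^{\ii T_n^*(f)}|\le C\lambda_n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
The case $f(t)=t^2$ is Lemma~\ref{lem:Q}, which we prove under \eqref{eq:lind}. Let $f$ be admissible. By Lemma~\ref{lem:sym}, applied to the multiples of $f$, we may replace $X$ by a flipped copy.

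Proposition~\ref{pr:pot} gives a signed measure $\nu$ on $\mathbb C^+$ with $f(t)=\int\log|z^2-t|\,\nu(dz)$. Hence
\begin{equation}\label{eq:Tnu}
T_n(f)=\int\Lambda_n\,d\nu,\qquad \Lambda_n=\log|R_n| .
\end{equation}
Since $R$ has no zeros, $\Lambda_n\Longrightarrow\Lambda=\log|R|$ locally uniformly. It remains to control the part of \eqref{eq:Tnu} outside a compact set.

For $0<\eta\le1/2$, the function $\Lambda_n$ is bounded and harmonic on $\{\im z\ge\eta\}$. The Poisson kernel $P_\eta(u)$ of this half-plane at the point $\ii$ is comparable to $(1+u^2)^{-1}$, uniformly in $\eta$. Poisson's formula gives
\[
\int P_\eta(u)|\Lambda_n(u+\ii\eta)|\,du=2\int P_\eta(u)\Lambda_n^+(u+\ii\eta)\,du-\Lambda_n(\ii).
\]
By Lemma~\ref{lem:R}, the sequence
\[
\Xi_n=\int_0^{1/2}\!\!\int\frac{\eta^6|\Lambda_n(u+\ii\eta)|}{1+u^2}\,du\,d\eta
\]
is therefore tight. By \eqref{eq:dens}, the complement of $\{|u|\le1/\delta,\ \delta\le\eta\le1/\delta\}$ contributes at most $C\delta\,\Xi_n$ to \eqref{eq:Tnu} when $\delta$ is small.

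Next, $|z^2-t|\ge\eta^2$ for all $t\ge0$, so $1-|\zeta|\ge c\eta^2$ for $\eta\le1$. Thus $\sum_k|\zeta|^k$ and $\E|\Lambda|$ are $|\nu|$-integrable, and we conclude that $T_n(f)\Longrightarrow\int\Lambda\,d\nu$. Finally, the factorization
\[
z^2-|1+\sqrt y\,e^{\ii s}|^2=\sqrt y\,\zeta^{-1}(1-\zeta e^{\ii s})(1-\zeta e^{-\ii s})
\]
shows that $\hat f_k=-k^{-1}\int\re\zeta^k\,d\nu$ for $k\ge1$. Hence $\int\Lambda\,d\nu=\sum_{k\ge2}(\sqrt{2k}\,\hat f_kZ_k+2\hat f_{2k})$, which has the law in \eqref{eq:clt}.
\end{proof}

\subsection{The permanent correction of the likelihood ratio statistic}

For $p\le n$, let $\per A=\sum_\pi\prod_ia_{i\pi(i)}$, the sum being over injections $\pi$ of $\{1,\dots,p\}$ into $\{1,\dots,n\}$. By \eqref{eq:q}, $\prod_i\theta_i=n^{-p}\per A$.

\begin{theorem}\label{th:lrt}
Assume that the law of $x$ does not depend on $n$, with $\E x=0$ and $\E x^2=1$. If $y<1$, then under $H_0$,
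\[
\mathcal L_n+\log\frac{\per A}{(n\bar a)^p}=\log\frac{\per A}{\det XX^T}
\Longrightarrow N\big(-\log(1-y)-y,\ -2\log(1-y)-2y\big).
\]
\end{theorem}

The variance is that of the corrected likelihood ratio test in \cite[Theorem 2.1]{WY}. The correction thus removes the need for a fourth moment without adding any noise.

\begin{proof}
Tikhomirov \cite{Tik} proved that, for i.i.d.\ entries with mean $0$ and variance $1$, the smallest eigenvalue of $S_n$ converges to $b=(1-\sqrt y)^2$. Choose a smooth $\chi\ge0$ equal to $1$ on $[0,b/3]$ and to $0$ on $[b/2,\infty)$. All $\hat\chi_k$ vanish, so $T_n(\chi)\to0$ in probability. Since $\sum_i\chi(\ell_i)=0$ with probability tending to one, it follows that $P(\min_i\theta_i>b/3)\to1$.

We may therefore replace the logarithm by a smooth $f$ that agrees with it on $[b/3,\infty)$. Such an $f$ is admissible, because
\[
\log t=2\log(1+t)-\log(2+t)+\log\{1-(1+t)^{-2}\}.
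\]
With probability tending to one, the statistic equals $-T_n(f)$. Inserting $\hat f_k=(-1)^{k-1}y^{k/2}/k$ in \eqref{eq:clt} gives the result.
\end{proof}

\section{Calibration by random sign changes}\label{sec:flip}

Permanents and matching polynomials are hard to compute. This can be avoided, because all flipped copies of $X$ have the same zeros $\theta_i$. Fix $B\ge1$, let $X^{(0)}=X$, and let $X^{(1)},\dots,X^{(B)}$ be independently flipped copies. A superscript $(b)$ marks a statistic computed from $X^{(b)}$.

\begin{proposition}\label{pr:flip}
In the setting of Theorem~\ref{th:clt}, or of Theorem~\ref{th:lrt} with $f=\log$, the variables $T_n^{(0)}(f),\dots,T_n^{(B)}(f)$ converge jointly to i.i.d.\ variables with the law in \eqref{eq:clt}. In particular, in these two settings respectively,
\begin{align*}
nU-\frac1B\sum_{b=1}^BnU^{(b)}&\Longrightarrow N\big(0,\ 4(1+B^{-1})\big),\\
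\mathcal L_n-\frac1B\sum_{b=1}^B\mathcal L_n^{(b)}&\Longrightarrow N\big(0,\ -2(1+B^{-1})\{\log(1-y)+y\}\big).
\end{align*}
\end{proposition}

For symmetric entries, the randomization test based on sign changes is exact. The proposition shows that it is asymptotically exact for skewed entries of finite variance too.

\begin{proof}
By the proof of Theorem~\ref{th:lrt}, the logarithm can be replaced by an admissible function. The pair $(T_n^{(1)},T_n^{(2)})$ has independent limits. For admissible $f$ this follows from Lemma~\ref{lem:R} and the proof of Theorem~\ref{th:clt}, and for $f(t)=t^2$ from Lemma~\ref{lem:cyc} below.

We now use Hoeffding's argument \cite{Hoe}. Let $\phi$ be the characteristic function of the limit, and put $\phi_n(t)=\E[e^{\ii tT_n^{(1)}}\mid X]$. Then $\E\phi_n(t)\to\phi(t)$ and $\E|\phi_n(t)|^2\to|\phi(t)|^2$, so $\phi_n(t)\to\phi(t)$ in probability. By Theorem~\ref{th:clt}, the joint characteristic function $\E[e^{\ii t_0T_n^{(0)}}\prod_{b\ge1}\phi_n(t_b)]$ tends to $\prod_{b\ge0}\phi(t_b)$. The displayed limits follow because all the copies have the same $\theta_i$ and the same $\tr S_n$.
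\end{proof}

\section{Additional proofs}\label{sec:proofs}

We regard the cells as the edges of the complete bipartite graph on the $N=p+n$ rows and columns. Its weighted adjacency matrix is
\[
H=\frac1{\sqrt n}\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.
\]
A \emph{family} $\cC$ is a set of vertex-disjoint cycles, and $r(\cC)$ is the number of its cycles. An edge is \emph{light} if $w_e\le1$ and \emph{heavy} otherwise. By \eqref{eq:lind} and $\E h_e=0$,
\begin{equation}\label{eq:small}
\pi_n:=P(w_e>1)\le\frac{\lambda_n}n,\qquad
\big|\E h_e\one_{\{w_e\le1\}}\big|+\E|h_e|^3\one_{\{w_e\le1\}}\le\frac{\lambda_n}n .
\end{equation}
We use the notation of the Appendix: $\mu(H)$ is the matching polynomial, $g_I=\mu(H-I)/\mu(H)$ and $K=1+\eta^{-2}$. Since $\mu(H)=z^{n-p}q_n(z^2)$ and $\det(z-H)=z^{n-p}\det(z^2-S_n)$, Proposition~\ref{pr:match}(e) gives
\begin{equation}\label{eq:exp}
R_n(z)=\frac{\det(z-H)}{\mu(H)}=\sum_{\cC}(-2)^{r(\cC)}h^{\cC}g_{\cC}.
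\end{equation}

\subsection{Proof of Lemma~\ref{lem:Q}}

We prove a more general statement, of a familiar type (compare \cite{ALR,BM,BCG}). For a finitely supported sequence $\mathbf r=(r_2,r_3,\dots)$ of nonnegative integers, let $F_{\mathbf r}=\sum2^{r(\cC)}h^{\cC}$, summed over the families having $r_k$ cycles of length $2k$ for each $k$. Let $W_k$ be this sum for a single cycle of length $2k$. Put $\sigma_k^2=2y^k/k$, and write $\mathrm{He}_r$ for the monic Hermite polynomials.

\begin{lemma}\label{lem:cyc}
Under \eqref{eq:lind}, jointly in $\mathbf r$,
\[
F_{\mathbf r}\Longrightarrow\prod_k\frac{\sigma_k^{r_k}}{r_k!}\,\mathrm{He}_{r_k}(Z_k).
\]
For two independently flipped copies of $X$, the convergence is joint and the limits are independent.
\end{lemma}

Since $n^{-2}Q_n=2W_2$, this contains Lemma~\ref{lem:Q}.

\begin{proof}
Let $\tilde x$ be $x$ truncated at $\sqrt{n\lambda_n}$ and standardized, so that $\E x\tilde x\to1$. If the families in $F_{\mathbf r}$ have $d$ edges, there are $O(n^d)$ of them, and their monomials are orthogonal. Hence $\E F_{\mathbf r}^2=O(1)$ and
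\[
\E(F_{\mathbf r}-\tilde F_{\mathbf r})^2=2\{1-(\E x\tilde x)^d\}\,\E F_{\mathbf r}^2\to0 .
\]
We may thus assume that $|h_e|\le\delta_n\to0$.

Expand a mixed moment of the $F_{\mathbf r}$ and group its terms into finitely many isomorphism types. Consider a type whose union graph has $v$ vertices and $s$ edges, the edges being used $d$ times in total. All degrees are at least two, so $v\le s$. The type contributes zero unless each edge is used at least twice, and in that case it contributes $O(n^{v-s}\delta_n^{d-2s})$.

Only the types with $v=s$ and $d=2s$ survive. These are disjoint unions of cycles, each used exactly twice and by two different factors. There are about $(pn)^k/(2k)$ cycles of length $2k$, so each such pair contributes $\sigma_k^2$ in the limit. We obtain the sum over all pairings of cycles of equal length with no pair inside one factor. This is the diagram formula for the moments of the stated Hermite products \cite[Theorem 3.12]{Jan}.

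It follows that the $W_k$ converge jointly to the $\sigma_kZ_k$. It also follows that the difference between $F_{\mathbf r}$ and the corresponding polynomial in the $W_k$ tends to zero in $L^2$. For two flipped copies, a cycle used once by each copy has mean zero, and this gives independence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:V}}

Put $a=x^2$, $a'=x'^2$ and $\rho(v)=P(aa'>v,\ \min(a,a')>v^{1/3})$. Condition \eqref{eq:cond} says that $\rho(v)=o(v^{-3/2})$. For every constant $m$,
\begin{equation}\label{eq:V}
V_n=\sum_{e\sim e'}(a_e-m)(a_{e'}-m)-\gamma_n\Big\{\sum_e(a_e-m)\Big\}^2,\qquad\gamma_n=\frac{n+p-2}{np}.
\end{equation}

\medskip\noindent\emph{Proof of (i).}
For $s\ge1$ we have $P(a>s)^2\le\rho(s^2)$, so $P(a>s)=o(s^{-3/2})$. With probability tending to one, no $a_e$ exceeds $n^{4/3}$. We may therefore replace $a_e$ by $b_e+u_e$, where
\[
b_e=a_e\one_{\{a_e\le n^{2/3}\}},\qquad u_e=a_e\one_{\{n^{2/3}<a_e\le n^{4/3}\}} .
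\]
Here $\E b_e^2=o(n^{1/3})$ and $\E u_e^2=o(n^{2/3})$.

Take $m=\E(b_e+u_e)$. The last term of \eqref{eq:V} then has mean $o(n^{5/3})$. Expand the first sum in the centered variables $b_e-\E b_e$ and $u_e-\E u_e$. The parts containing a factor $b_e-\E b_e$ have second moment $O(n^3)\,\E b_e^2\,(\E b_e^2+\E u_e^2)=o(n^4)$.

The remaining part is $\sum_{e\sim e'}\Pi k(u_e,u_{e'})$, where $k(u,u')=uu'$ and
\[
\Pi k=k-\E[k\mid u]-\E[k\mid u']+\E k .
\]
Split $k=k_1+k_2$ with $k_1=k\one_{\{k\le n^2\}}$. If $uu'>0$, then $\max(u,u')\le\min(u,u')^2$. Hence $P(k>v)\le\rho(v)$ for all $v>0$, and
\[
\E k_1^2\le\int_0^{n^2}2v\rho(v)\,dv=o(n),\qquad
\E k_2\le n^2\rho(n^2)+\int_{n^2}^\infty\rho(v)\,dv=o(n^{-1}).
\]
The terms $\Pi k_1$ for distinct unordered pairs are orthogonal, so their sum has second moment $o(n^4)$. The sum of the terms $\Pi k_2$ has $L^1$ norm $o(n^2)$. This proves (i).

\medskip\noindent\emph{Proof of (ii).}
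Let $\tilde A$ be an independent copy of $A$, and let $J,J'$ be disjoint sets of $\lfloor n/2\rfloor$ columns. Write $V_n^J$ for $V_n$ computed after replacing the columns in $J$ by those of $\tilde A$. Put $\xi_i=\sum_{j\in J}(a_{ij}-\tilde a_{ij})$, and define $\xi_i'$ from $J'$ in the same way. These $2p$ variables are i.i.d.\ and symmetric. By \eqref{eq:V},
\[
\tfrac12\big(V_n-V_n^J-V_n^{J'}+V_n^{J\cup J'}\big)
=(1-\gamma_n)\sum_i\xi_i\xi_i'-\gamma_n\sum_{i\ne k}\xi_i\xi_k' .
\]
The four variables on the left have the same law. So the right side satisfies the tail bound in (ii), with other constants.

Multiply each pair $(\xi_i,\xi_i')$ by an independent uniform sign. This preserves the joint law and leaves the first sum unchanged. Conditionally on the $\xi$'s, the second sum becomes a centered Rademacher chaos of degree two. By Bonami's inequality, its fourth moment is at most $81$ times its squared variance. It is therefore nonnegative with probability at least $c$, and nonpositive with probability at least $c$. Consequently $\sum_i\xi_i\xi_i'$ also satisfies the tail bound in (ii).

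The summands $n^{-2}\xi_i\xi_i'$ are i.i.d.\ and tend to zero in probability by the law of large numbers. Their sums are tight, and each limit point is infinitely divisible with sub-Gaussian tails. Such a law has zero L\'evy measure \cite[Theorem 26.1]{Sato}. By the criterion for normal convergence of null arrays \cite[Theorem 5.15]{Kal},
\begin{equation}\label{eq:null}
nP(4|\xi_1\xi_1'|>n^2)\to0 .
\end{equation}

For $s\ge4$ we have $P(2|a_e-\tilde a_e|>s)\ge\frac12P(a>s)$. L\'evy's inequality for the largest term of a symmetric sum then gives
\begin{equation}\label{eq:levy}
P(2|\xi_1|>s)\ge c\min\{1,nP(a>s)\},\qquad s\ge4 .
\end{equation}
Taking $s=n$ and using \eqref{eq:null}, we find $P(a>n)=o(n^{-3/2})$. So for large $n$ and all $s\ge n^{2/3}$, the minimum in \eqref{eq:levy} equals $nP(a>s)$. Applying this to $\xi_1$ and then to $\xi_1'$ yields
\[
P\big(4|\xi_1\xi_1'|>n^2,\ 2\min(|\xi_1|,|\xi_1'|)>n^{2/3}\big)\ge c^2n^2\rho(n^2).
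\]
By \eqref{eq:null}, $n^3\rho(n^2)\to0$. Since $\rho$ is nonincreasing, \eqref{eq:cond} follows. \qed

\subsection{Proof of Lemma~\ref{lem:R}}

In this subsection $X$ has been flipped. Given $A$, the terms of \eqref{eq:exp} are orthogonal, and their squared moduli are
\[
\mathcal M(\cC)=4^{r(\cC)}w^{\cC}|g_{\cC}|^2 .
\]
Let $\Omega_n$ be the event that every cycle contains a light edge. It depends only on $A$, and $P(\Omega_n^c)\le\sum_{k\ge2}(pn\pi_n^2)^k\to0$. Put $D=2K^2\eta^{-2}\sup_n(N/n)$.

\begin{lemma}\label{lem:long}
We have $\E[\one_{\Omega_n}\sum_{\cC}\mathcal M(\cC)]\le e^{2D}$. The contribution of the families with more than $L^2$ edges tends to zero as $n\to\infty$ and then $L\to\infty$.
\end{lemma}

\begin{proof}
We open each cycle at a light edge. Consider ordered tuples $(P_1,\dots,P_r)$ of disjoint directed paths, where $P_l$ is closed into a cycle by an edge $e_l$. Let $I$ be the set of all their vertices, and define
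\[
\Sigma_r=\sum_{(P_1,\dots,P_r)}|g_I|^2\prod_{l=1}^rw^{P_l}\,w_{e_l}\one_{\{w_{e_l}\le1\}} .
\]
Let $\Sigma_r'$ be the part of this sum in which the first edge of $P_1$ is heavy. We claim that
\begin{equation}\label{eq:Sigma}
\E\Sigma_r\le D^r,\qquad \E\Sigma_r'\le N\pi_nD^r .
\end{equation}

Fix a tuple, and replace $w_{e_1},\dots,w_{e_r}$ by independent copies. The numerator of $g_I$ is unchanged. If the old and new weights are all light, the denominator changes by a factor between $K^{-r}$ and $K^r$, by Proposition~\ref{pr:match}(d). The new weights are all light with probability $(1-\pi_n)^r\ge2^{-r}$. The old weights have mean $1/n$ and are independent of the resampled matrix. Hence the expectation of the term is at most
\[
(2K^2/n)^r\;\E\Big[|g_I|^2\prod_lw^{P_l}\Big].
\]
The same bound holds with the indicator that $P_1$ starts with a heavy edge inserted on both sides.

Now $g_I$ is the product of the ratios $g_{P_l}$, each computed in $H-P_1-\dots-P_{l-1}$. Sum over $P_r,P_{r-1},\dots,P_1$ in this order. By Proposition~\ref{pr:match}(b), each sum is at most $\eta^{-2}$ times the number of allowed starting vertices. That number is at most $N$. For $P_1$ in $\Sigma_r'$ it is at most twice the number of heavy edges, and $2np\pi_n\le N^2\pi_n$. This proves \eqref{eq:Sigma}.

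A family whose cycles have $s_1,\dots,s_r$ light edges arises from exactly $r!\,2^rs_1\cdots s_r$ tuples with light closing edges. Therefore
\[
\sum_{r(\cC)=r}s_1\cdots s_r\,\mathcal M(\cC)=2^r\Sigma_r/r! .
\]
On $\Omega_n$ all $s_l\ge1$, and the first assertion follows.

A family with more than $L^2$ edges has more than $L$ cycles, or a cycle with more than $L$ light edges, or a heavy edge. The first two classes contribute at most $\sum_{r>L}(2D)^r/r!$ and $e^{2D}/L$. On $\Omega_n$, a family in the third class has a light edge next to a heavy one, so it arises from at least $(r-1)!$ tuples in $\Sigma_r'$. This class contributes at most $N\pi_n\sum_{r\ge1}(4D)^r/(r-1)!$, which tends to zero by \eqref{eq:small}.
\end{proof}

\begin{lemma}\label{lem:g}
Let $\omega=\zeta/\sqrt y$. If $\cC$ is a fixed family with $2k$ edges, then $\E[w^{\cC}|g_{\cC}-\omega^k|^2]=o(n^{-2k})$.
\end{lemma}

\begin{proof}
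Put $m_1=(1+\omega)/z$ and $m_2=(1+y\omega)/z$. The equation for $\zeta$ gives
\[
m_1m_2=\omega,\qquad 1/m_1=z-m_2,\qquad 1/m_2=z-ym_1 .
\]
By \eqref{eq:rec}, for a row $i$ and a column $j$,
\[
g_i-m_1=g_im_1\Big(\sum_{l}w_{il}g_l^{(i)}-m_2\Big),\qquad
g_j-m_2=g_jm_2\Big(\sum_{l}w_{lj}g_l^{(j)}-ym_1\Big).
\]
The weights at a vertex $v$ are independent of $H-v$. By \eqref{eq:lind}, the row and column sums of the weights tend in $L^1$ to $1$ and $y$ respectively.

Let $\delta<\infty$ be the supremum of $\limsup_n\max(\E|g_i-m_1|,\E|g_j-m_2|)$ over all deletions of fixed numbers of rows and columns. The identities above give $\delta\le C\eta^{-2}\delta$, so $\delta=0$ for large $\eta$. The $g_v$ are analytic and bounded by $\eta^{-1}$. Vitali's theorem, applied along almost surely convergent subsequences, extends the convergence in probability to all $z\in\mathbb C^+$. Deleting the $k$ rows and $k$ columns of $\cC$ one at a time, we obtain $g_{\cC}\to\omega^k$ in probability.

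Let $g_{\cC}^0$ be $g_{\cC}$ with the weights on the edges of $\cC$ set to zero. For these edges, both $g_{\cC}$ and $\partial g_{\cC}/\partial w_e=g_{\cC}g_e$ are bounded. Hence $|g_{\cC}-g^0_{\cC}|\le C\sum_{e\in\cC}\min(1,w_e)$, and $g^0_{\cC}\to\omega^k$ in $L^2$. Since $g^0_{\cC}$ is independent of $w^{\cC}$, the expectation in the lemma is at most $Cn^{-2k}(\E|g_{\cC}^0-\omega^k|^2+\lambda_n)$.
\end{proof}

We can now prove Lemma~\ref{lem:R}. By orthogonality and Lemma~\ref{lem:long}, we may restrict \eqref{eq:exp} to families with at most $L^2$ edges. The error on $\Omega_n$ vanishes in $L^2$ as $n\to\infty$ and then $L\to\infty$.

There are $O(n^{2k})$ families with $2k$ edges, of finitely many isomorphism types. By orthogonality and Lemma~\ref{lem:g}, we may therefore replace $g_{\cC}$ by $\omega^k$ in the restricted sum. What remains is a finite linear combination of the $F_{\mathbf r}$. By Lemma~\ref{lem:cyc}, the finite-dimensional distributions of $R_n$ converge to those of
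\[
\sum_{\mathbf r}\prod_k\frac{(-\omega^k\sigma_k)^{r_k}}{r_k!}\mathrm{He}_{r_k}(Z_k)
=\prod_{k\ge2}\exp\Big(-\omega^k\sigma_kZ_k-\tfrac12\omega^{2k}\sigma_k^2\Big)=R(z).
\]
The series converges in $L^2$ because $\omega^k\sigma_k=\sqrt{2/k}\,\zeta^k$ and $|\zeta|<1$. The same argument applies jointly to two flipped copies.

Finally, Lemma~\ref{lem:long} gives $\E[\one_{\Omega_n}|R_n(z)|^2]\le e^{2D}$. By subharmonicity of $|R_n|^2$ and Montel's theorem, $(R_n)$ is tight for locally uniform convergence. By Jensen's inequality, for $\eta\le1$,
\[
\E[\one_{\Omega_n}\log^+|R_n(z)|]\le\tfrac12\log(1+e^{2D})\le C\eta^{-6}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sym}}

Write $F(H)=e^{\ii T_n(f)}$, with $T_n(f)$ given by \eqref{eq:Tnu} and \eqref{eq:exp}. We first symmetrize the light entries by interpolation. We then show that the signs of the heavy entries are almost invisible in the spectrum.

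Let $G=(z-H)^{-1}$. For $e=(i,j)$ and $|s|\le1$, define
\[
d_e(s)=(1-sG_{ij})^2-s^2G_{ii}G_{jj},\qquad c_e(s)=1-s^2g_e,\qquad
\Delta_e(s)=\int\log\Big|\frac{d_e(s)}{c_e(s)}\Big|\,d\nu .
\]
Adding $s$ to $h_e$ multiplies $\det(z-H)$ by $d_e(s)$, and adding $s^2$ to $w_e$ multiplies $\mu(H)$ by $c_e(s)$. So if $h_e=0$, then $F(H)e^{\ii\Delta_e(s)}$ is the value of $F$ after setting $h_e=s$. With $s$ an independent copy of $x/\sqrt n$, put
\[
\Psi_e(H)=\tfrac12F(H)\,\E_s\big[\one_{\{|s|\le1\}}\big(e^{\ii\Delta_e(s)}-e^{\ii\Delta_e(-s)}\big)\big].
\]

\medskip\noindent\emph{Step 1: a deterministic cancellation.}
We show that for every $X$,
\begin{equation}\label{eq:cancel}
\Big|\sum_e\Psi_e(H)\Big|\le C\lambda_n .
\end{equation}
In this step, products, quotients and functions of $p\times n$ matrices are taken entrywise. Let $\|\cdot\|$ be the operator norm, and let $\|M\|_S=\sup_{\|M'\|\le1}\|MM'\|$ be the Schur multiplier norm. The latter is submultiplicative, is invariant under conjugation and dominates each entry. It also satisfies Schur's bounds
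\[
\|(u_iv_j)\|_S\le\|u\|_\infty\|v\|_\infty,\qquad
\|M\|_S\le\max_i\Big(\sum_j|M_{ij}|^2\Big)^{1/2}\le\|M\| .
\]
We call a quantity \emph{tame} if it is bounded by $CK^{C}$ for an absolute constant $C$. By Proposition~\ref{pr:pot}, we may choose $\nu$ so that the finitely many tame bounds in this subsection are $|\nu|$-integrable.

Write $d(s)=1-2sB_1+s^2B_2$ and $c(s)=1-s^2B_3$, where
\[
B_1=(G_{ij}),\qquad B_2=(G_{ij}^2-G_{ii}G_{jj}),\qquad B_3=(g_e).
\]
We have $\|B_1\|\le\eta^{-1}$ and $\|B_2\|_S\le2\eta^{-2}$. Proposition~\ref{pr:match}(a) and (c) give $\|B_3\|_S\le2\eta^{-2}$.

We claim that $\|1/d(s)\|_S$ and $\|1/c(s)\|_S$ are tame. If $\im(1/u_i)\ge\eta$ and $\im(1/v_j)\ge\eta$, then
\[
\frac1{1-s^2u_iv_j}=1-\ii s^2\int_0^\infty e^{\ii t/u_i}\;v_je^{-\ii ts^2v_j}\,dt ,
\]
so this matrix has multiplier norm at most $K$. This applies to $1/d^0$ and $1/c^0$, where $d^0_e=1-s^2G_{ii}G_{jj}$ and $c^0_e=1-s^2g_ig_j$. Undoing the two perturbations shows that $|1/d_e|\le(1+\eta^{-1})^2$ and $|1/c_e|\le K$. Hence the entries of $1/d-1/d^0$ and $1/c-1/c^0$ are bounded by tame multiples of $|G_{ij}|$ and $|g_e-g_ig_j|$ respectively. The rows of both matrices therefore have tame $\ell^2$ norms, and the claim follows.

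Now consider $\partial_s\log(d/c)=d'/d-c'/c$. Its derivative has a tame multiplier norm, so its odd part in $s$ is $O(|s|)$ in $\|\cdot\|_S$. Its even part equals
\[
-2B_1\,\frac{1-s^2B_2}{d(s)d(-s)},\qquad\text{where}\quad d(s)d(-s)=(1+s^2B_2)^2-4s^2B_1^2 .
\]
The fraction is $1+O(s^2)$ in $\|\cdot\|_S$, so the even part is $-2B_1+O(s^2)$ in \emph{operator} norm. All the implied constants are tame.

Integrate in $s$, take real parts, and integrate against $\nu$. The even and odd parts of the matrix $\Delta(s)$ then satisfy
\[
\|\Delta^{\rm even}(s)\|_S\le Cs^2,\qquad\|\Delta^{\rm odd}(s)-sB_0\|\le C|s|^3,
\]
where $B_0=-2\int\re B_1\,d\nu$ and $\|B_0\|\le C$. Expanding in power series gives, in operator norm,
\[
\tfrac12\big(e^{\ii\Delta(s)}-e^{\ii\Delta(-s)}\big)=\ii\,e^{\ii\Delta^{\rm even}(s)}\sin\Delta^{\rm odd}(s)=\ii sB_0+O(|s|^3).
\]
The sum of the entries of a matrix $M$ has modulus at most $\sqrt{np}\,\|M\|$. Together with \eqref{eq:small}, this proves \eqref{eq:cancel}.

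\medskip\noindent\emph{Step 2: the light entries.}
For $0\le\tau\le1$, obtain $H_\tau$ by reversing the sign of each light entry independently with probability $\tau/2$. Let $H_\tau^e$ be $H_\tau$ with $h_e$ set to zero. The law of each entry is affine in $\tau$, and therefore
\begin{equation}\label{eq:der}
\frac d{d\tau}\E F(H_\tau)=-\sum_e\E\Psi_e(H_\tau^e).
\end{equation}

To apply \eqref{eq:cancel}, we must restore the entry $h_e$. With the other entries fixed,
\[
F(H)e^{\ii\Delta_e(s)}=\exp\big\{\ii\psi_1(h_e+s)-\ii\psi_2(h_e^2+s^2)\big\}.
\]
Here $\psi_1$ is $\int\log|\det(z-H)|\,d\nu$ as a function of $h_e$, and $\psi_2$ is $\int\log|\mu(H)|\,d\nu$ as a function of $w_e\ge0$. The $k$th derivatives of the two integrands are bounded by $2(k-1)!\,\eta^{-k}$ and $(k-1)!\,\eta^{-2k}$. So the derivatives of $\psi_1$ and $\psi_2$ of orders $1$ to $5$ are bounded by $C$.

A Taylor expansion of the odd part in $s$, together with \eqref{eq:small}, now gives $|\Psi_e|\le C\lambda_n/n$ for all $h_e$. It gives the same bound for the first two derivatives of $\Psi_e$ in $h_e$ on $|h_e|\le1$. Expanding in $h_e$, we obtain
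\[
|\E\Psi_e(H_\tau)-\E\Psi_e(H_\tau^e)|
\le\frac{C\lambda_n}n\Big(\big|\E h_e\one_{\{w_e\le1\}}\big|+\E h_e^2+\pi_n\Big)\le\frac{C\lambda_n}{n^2}.
\]
By \eqref{eq:cancel} and \eqref{eq:der}, $|\E F(H_0)-\E F(H_1)|\le C\lambda_n$.

\medskip\noindent\emph{Step 3: the heavy entries.}
Given $A$, the signs of the entries of $H_1$ are independent. Their means $m_e$ are functions of $a_e$ that vanish on light edges. Thus $\vartheta:=\E m_e^2\le\pi_n$.

Multiply the rows and columns of the data matrix by independent uniform signs $\varepsilon_i$ and $\varepsilon_j'$. This does not change $F$. With respect to the law of a flipped copy, the resulting matrix has density
\[
\mathcal D=\E_{\varepsilon,\varepsilon'}\prod_{i,j}\big(1+m_{ij}\varepsilon_i\varepsilon_j'\operatorname{sgn}x_{ij}\big).
\]
As for the planted partition model \cite{MNS}, we compute its second moment under that law. For large $n$,
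\[
\E\mathcal D^2=\E\prod_{i,j}(1+\vartheta\varepsilon_i\varepsilon_j')
\le\E\exp\Big(\vartheta\sum_i\varepsilon_i\sum_j\varepsilon_j'\Big)
\le(1-np\vartheta^2)^{-1/2}\le1+C\lambda_n^2 .
\]
The two laws are thus within $C\lambda_n$ in total variation. With Step 2, this proves the lemma. \qed

\section{Concluding remarks}\label{sec:end}

The number of moments needed by John's test depends on its centering:
\begin{enumerate}
\item[(a)] the population kurtosis requires four moments;
\item[(b)] the sample kurtosis requires exactly \eqref{eq:cond}, for which three moments suffice;
\item[(c)] the matching correction, or its version with sign changes, requires only a finite variance.
\end{enumerate}
Statement (c) also holds for the likelihood ratio statistic and for all admissible linear spectral statistics. For these statistics, the whole effect of heavy tails is carried by the absolute values of the observations.

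The last gain has a price. The ratio $\per A/\det XX^T$ is unchanged when the coordinates are rescaled. It therefore responds to correlations but not to unequal variances, which need a separate test. Theorem~\ref{th:john} has no such limitation, since it concerns the original test. We have treated real data with known mean under the null hypothesis. Power, finite-sample accuracy and the exact tail condition for the likelihood ratio test centered by $\widehat\beta$ are not studied here.

\appendix
\section{Matching polynomials and logarithmic potentials}

Let $H$ be a real symmetric $N\times N$ matrix with zero diagonal, viewed as a graph with weights $w_e=h_e^2$. Its matching polynomial is
\[
\mu(H)=\sum_{M\text{ matching}}(-1)^{|M|}w^Mz^{N-2|M|}.
\]
For a set $I$ of vertices, $H-I$ is the graph with $I$ deleted, and $g_I=\mu(H-I)/\mu(H)$. In the subscript of $g$, an edge, path or family stands for its vertex set. A superscript $(v)$ means that the ratio is computed in $H-v$. The following facts are classical \cite{HL,God}; we include short proofs of the forms we use.

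\begin{proposition}\label{pr:match}
Let $\eta=\im z>0$ and $K=1+\eta^{-2}$, and let $v$ be a vertex.
\begin{enumerate}
\item[(a)] We have $\mu(H)\ne0$, $\im(1/g_v)\ge\eta$ and $|g_I|\le\eta^{-|I|}$.
\item[(b)] We have $\sum_Pw^P|g_P|^2\le\eta^{-2}$, the sum being over self-avoiding paths starting at $v$.
\item[(c)] We have $\sum_{v'\ne v}|g_{\{v,v'\}}-g_vg_{v'}|\le\eta^{-2}$.
\item[(d)] Replacing $w_e$ by $w_e+\delta\ge0$ multiplies $\mu(H)$ by $1-\delta g_e$. If $|\delta|\le1$, this factor has modulus between $K^{-1}$ and $K$.
\item[(e)] We have $\det(z-H)=\sum_{\cC}(-2)^{r(\cC)}h^{\cC}\mu(H-\cC)$, the sum being over families of disjoint cycles, including the empty family.
\end{enumerate}
\end{proposition}

\begin{proof}
Sorting the matchings according to the partner of $v$ gives
\begin{equation}\label{eq:rec}
1/g_v=z-\sum_{v'}w_{vv'}g_{v'}^{(v)} .
\end{equation}
Part (a) follows by induction on $N$. Taking imaginary parts in \eqref{eq:rec},
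\[
-\im g_v=|g_v|^2\Big(\eta-\sum_{v'}w_{vv'}\im g^{(v)}_{v'}\Big).
\]
Iteration gives $-\im g_v=\eta\sum_Pw^P|g_P|^2$, which proves (b).

For (c), give each vertex its own variable $z_v$. For $v'\ne v$, the definition gives $-\partial g_v/\partial z_{v'}=g_vg_{v'}-g_{\{v,v'\}}$. Differentiating \eqref{eq:rec} and iterating shows that this derivative also equals $\sum_Pw^Pg_P^2$, summed over the paths from $v$ to $v'$. Now apply (b).

In (d), $\mu(H)$ is affine in $w_e$ with slope $-g_e\mu(H)$. The upper bound follows from (a), and the lower bound follows by reversing the change.

For (e), expand the determinant over permutations. The fixed points and transpositions produce $\mu(H-\cC)$. Each longer cycle contributes minus the product of its entries, once for each of its two orientations.
\end{proof}

The second tool is a real form of the Helffer--Sj\"ostrand formula.

\begin{proposition}\label{pr:pot}
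Let $f$ be admissible and let $m\ge4$ be an integer. Then $f(t)=\int\log|z^2-t|\,\nu(dz)$ for $t\ge0$, where $\nu$ is a real signed measure on $\mathbb C^+$. It consists of finitely many atoms and a density bounded in modulus by
\begin{equation}\label{eq:dens}
C\eta^{2m}(1+u^2)^{-2}\one_{\{\eta\le1/2\}},\qquad z=u+\ii\eta .
\end{equation}
\end{proposition}

\begin{proof}
The function $\log(b+t)$ corresponds to an atom at $\ii\sqrt b$. For $f_0$, put $\varphi(u)=f_0(u^2)$. This function is even, and it and all its derivatives are $O((1+u^2)^{-2})$. Let $\chi$ be smooth and even, equal to $1$ near $0$, and supported in $[-1/2,1/2]$. Set
\[
\tilde\varphi(u+\ii\eta)=\chi(\eta)\sum_{k=0}^m\frac{(-1)^k\eta^{2k}}{(2k)!}\varphi^{(2k)}(u).
\]
Near the real axis, the Laplacian $\nabla^2\tilde\varphi$ telescopes to $(-1)^m\eta^{2m}\varphi^{(2m+2)}(u)/(2m)!$. Hence $\nabla^2\tilde\varphi$ satisfies \eqref{eq:dens}. For real $s$, Green's formula and the symmetry $\tilde\varphi(-z)=\tilde\varphi(z)$ give
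\[
\varphi(s)=\frac1{2\pi}\int_{\mathbb C}\log|z-s|\,\nabla^2\tilde\varphi\,du\,d\eta
=\frac1{2\pi}\int_{\mathbb C^+}\log|z^2-s^2|\,\nabla^2\tilde\varphi\,du\,d\eta .\qedhere
\]
\end{proof}

\end{document}
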